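\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\dfw}{\frac{\partial f_w}{\partial w}}

\title{A short proof of compatibility for Monotonic Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods update a policy along the gradient of a surrogate objective, usually with a learned critic in place of the true action values. Tomczak et al.\ \cite{tomczak} found two families of critics for which this substitution leaves the gradient unchanged. We give a three-line proof that covers both. Once the baseline is removed from the objective, before any differentiation, the least squares condition on the critic is the desired identity. The proof uses no auxiliary objective and does not need the score to have mean zero. It differentiates under the integral sign once, where the original does so three times, and this one interchange is necessary for the conclusion. We also give an example in which the short proof applies but two steps of the original are false.
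\end{abstract}

\section{Introduction}
Actor-critic algorithms trade noisy sampled returns for a fitted approximation of the action values. The approximation error generally changes the expected update. For the ordinary policy gradient, Sutton et al.\ \cite{sutton} and Konda and Tsitsiklis \cite{konda} showed that the error has no effect if the critic is fitted by least squares on suitable features, which are called compatible.

Many later algorithms collect data with one policy and then optimize a surrogate objective over a second policy \cite{kakade,trpo,ppo}. Tomczak et al.\ \cite{tomczak} identified compatible features for this setting. Theirs is the only proof of the result that we know of.

In this note we give a simpler one. It combines two known observations: the surrogate can be written with action values in place of advantages \cite{trpo}, and a least squares residual is orthogonal to the features \cite{sutton,konda}. Our contribution is to show that, taken in this order, they make the rest of the original argument unnecessary, along with the regularity that it requires.

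\section{Preliminaries}
We work in the setting of \cite{tomczak}: a Markov decision process with states $s$, actions $a$, reward $R$ and discount $\gamma\in(0,1)$. Policies are probability densities $\pi_\theta(a|s)$, continuously differentiable in a parameter $\theta$ that ranges over an open subset of $\mathbb{R}^d$. On discrete spaces, integrals are sums.

Write $\pi=\pi_\theta$ for the fixed policy that collects the data, $\tpi=\pi_{\tilde\theta}$ for the policy being optimized, and $\nabla=\partial/\partial\tilde\theta$. Let $J(\pi)$ be the expected discounted return of $\pi$, let $\rho$ be its unnormalized discounted state occupancy, let $Q(s,a)$ be its action value, and let $V(s)=\int\pi(a|s)Q(s,a)\,da$. None of these depends on $\tilde\theta$. For a scalar or vector function $g$, abbreviate the iterated integral over states and actions as
\begin{equation}
\langle g\rangle=\int\rho(s)\int g(s,a)\,da\,ds .
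\end{equation}
The surrogate objective is
\begin{equation}
\label{eq:L}
L(\tpi)=J(\pi)+\big\langle\tpi\,(Q-V)\big\rangle .
\end{equation}

As in \cite{tomczak}, we take the integrals in the statements to exist, and we differentiate under the integral sign. The only instance we use is
\begin{equation}
\label{eq:D}
\nabla\big\langle(\tpi-\pi)\,Q\big\rangle=\big\langle Q\,\nabla\tpi\big\rangle .
\tag{D}
\end{equation}
This is automatic on finite spaces. By the mean value theorem and dominated convergence, it also holds whenever $\|Q\,\nabla\tpi\|\le G$ for all parameters near $\tilde\theta$, for some $G(s,a)$ with $\langle G\rangle<\infty$. We assume \eqref{eq:D} in Theorems~\ref{thm:main} and~\ref{thm:second}. This costs no generality: we show in Section~\ref{sec:main} that their conclusion is false whenever \eqref{eq:D} is.

\section{Related work}
We recall two results for finite state and action spaces. They give the context and are not used in our proofs. The first concerns a critic $f_w(s,a)$ that is differentiable in its weights $w$.

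\begin{theorem}[Sutton et al.\ \cite{sutton}]
\label{thm:sutton}
If $\big\langle\pi\,(Q-f_w)\dfw\big\rangle=0$ and $\pi\dfw=\frac{\partial\pi}{\partial\theta}$, then $\frac{\partial J(\pi)}{\partial\theta}=\big\langle f_w\frac{\partial\pi}{\partial\theta}\big\rangle$.
\end{theorem}

Its proof inserts the second condition into the first and then appeals to the policy gradient theorem. We borrow this insertion. Konda and Tsitsiklis \cite{konda} express the same idea as an orthogonal projection, and Tamar and Mannor \cite{tamar} use projections with other weights for a variance-adjusted objective.

The second result, which builds on \cite{kakade}, explains why one optimizes $L$.

\begin{theorem}[Schulman et al.\ \cite{trpo}]
\label{thm:trpo}
Let $\alpha$ be the largest total variation distance between $\pi(\cdot|s)$ and $\tpi(\cdot|s)$ over all states. Then $J(\tpi)\ge L(\tpi)-4\gamma(1-\gamma)^{-2}\alpha^2\max_{s,a}|Q(s,a)-V(s)|$.
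\end{theorem}

Section~5 of \cite{trpo} notes that using $Q$ in place of $Q-V$ shifts $L$ by a constant. This is the other idea that we borrow. See \cite{han} for a recent account of the surrogate as an affine function of the policy.

The closest work is \cite{tomczak}, where Theorems~\ref{thm:main} and~\ref{thm:second} below first appeared, under the same numbers. The proof given there has four stages:
\begin{enumerate}
\item differentiate \eqref{eq:L}, and then cancel the baseline $V$ using $\int\nabla\tpi\,da=0$;
\item introduce the auxiliary objective $\langle\tpi f_w\rangle$ and differentiate it with $f_w$ frozen;
\item subtract the least squares condition from the difference of the two gradients, and bring the terms under a common measure;
\item make the resulting integrand vanish by solving a differential equation in $w$.
\end{enumerate}
Along the way, a derivative passes through the integrals of $\tpi(Q-V)$, $\tpi V$ and $\tpi f_w$. The last three stages are then repeated for the second family of features.

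\section{Compatible features for the surrogate objective}
\label{sec:main}
In both theorems $c_0$ may be a constant, the value $V(s)$, or any other function of $(s,a)$ that does not depend on $w$.\footnote{The features are taken to be zero where $\tpi(a|s)=0$. There $\nabla\tpi(a|s)=0$, because the parameter is at a minimum, so $\tpi\,\nabla\log\tpi=\nabla\tpi$ holds everywhere. For \eqref{eq:features} to be defined, $\pi$ must be positive wherever $\tpi$ is.}

\begin{theorem}[Tomczak et al.\ \cite{tomczak}]
\label{thm:main}
Suppose that the critic
\begin{equation}
\label{eq:features}
f_w=w^\top\frac{\tpi}{\pi}\,\nabla\log\tpi+c_0
\end{equation}
satisfies the least squares condition
\begin{equation}
\label{eq:normal}
\Big\langle\pi\,(Q-f_w)\dfw\Big\rangle=0 .
\end{equation}
Then
\begin{equation}
\label{eq:goal}
\nabla L(\tpi)=\big\langle f_w\,\nabla\tpi\big\rangle .
\end{equation}
\end{theorem}

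\begin{proof}
Since $\int\tpi V\,da=V=\int\pi Q\,da$ at each state, $L(\tpi)=J(\pi)+\langle(\tpi-\pi)Q\rangle$.
By \eqref{eq:features}, $\pi\dfw=\nabla\tpi$, so \eqref{eq:normal} says that $\langle(Q-f_w)\nabla\tpi\rangle=0$.
With \eqref{eq:D}, these give $\nabla L(\tpi)=\langle Q\,\nabla\tpi\rangle=\langle f_w\,\nabla\tpi\rangle$.
\end{proof}

The first two sentences of the proof do not use \eqref{eq:D}. They identify the left side of \eqref{eq:goal} with the left side of \eqref{eq:D}, and the right side with the right side. Under \eqref{eq:features} and \eqref{eq:normal}, therefore, \emph{the conclusion \eqref{eq:goal} is equivalent to \eqref{eq:D}}. In particular, the proof applies to every decision process and policy class for which the theorem is true.

The second theorem of \cite{tomczak} moves the importance ratio from the features into the regression weights. It needs no new argument.

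\begin{theorem}[Tomczak et al.\ \cite{tomczak}]
\label{thm:second}
Suppose that $f_w=w^\top\nabla\log\tpi+c_0$ satisfies $\big\langle\tpi\,(Q-f_w)\dfw\big\rangle=0$. Then \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Now $\tpi\dfw=\nabla\tpi$, so the hypothesis again says that $\langle(Q-f_w)\nabla\tpi\rangle=0$. The first and last sentences of the previous proof are unchanged.
\end{proof}

The equivalence with \eqref{eq:D} holds here too. More generally, the proof works for any regression weight $\mu(s,a)>0$ with the features $\nabla\tpi/\mu$, since only the product of weight and features enters. The two theorems are the cases $\mu=\pi$ and $\mu=\tpi$.

\section{Examples}
The proofs above are complete, and this section only illustrates the role of \eqref{eq:D}. We use the familiar device of probability mass escaping to infinity. Take a single state, actions $a\in[1,\infty)$ and $\gamma=\frac12$, so that $\rho=2$. For $t\in\mathbb{R}$ let
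\begin{equation}
\pi_t(a)=\frac{a^{-2}+t^3a\,e^{-t^2a^2}}{1+\frac t2e^{-t^2}} .
\end{equation}
The numerator is positive because $|u^3e^{-u^2}|<1$ for all real $u$, and the denominator is its integral over $a$. So $\pi_t$ is a positive density, jointly smooth in $(t,a)$.

Set $\theta=\tilde\theta=0$. Then $\pi=\tpi=a^{-2}$ and $\nabla\tpi=-\pi/2$, so both families of features reduce to the constant $-\frac12$. With $c_0=V$ and $w=0$ the critic is $f_w=V$. It satisfies \eqref{eq:normal} because $\langle\pi(Q-V)\rangle=0$, and the right side of \eqref{eq:goal} equals $-V$. We consider two bounded rewards.

\paragraph{i) The omitted steps can fail while the theorem holds.}
Let $R=\mathbf{1}_{[1,2]}-\frac14$. Then $V=\frac12$ and $Q=R+\gamma V=\mathbf{1}_{[1,2]}$. As $Q$ has compact support, \eqref{eq:D} holds by dominated convergence, and Theorem~\ref{thm:main} gives $\nabla L=-\frac12$. Direct calculation agrees:
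\begin{equation}
L(\pi_t)-J(\pi)=2\int_1^2\pi_t(a)\,da-1=-\frac t2+O(t^2).
\end{equation}
The proof in \cite{tomczak} passes through the identities $\nabla L=\langle(Q-V)\nabla\tpi\rangle$ and $\int V\,\nabla\tpi\,da=0$. Both are false here, since $\langle(Q-V)\nabla\tpi\rangle=0$ and $\int V\,\nabla\tpi\,da=-\frac14$. The two errors cancel.

\paragraph{ii) The remaining interchange cannot be dropped.}
Let $R=1$. Then $Q=V=2$, so $L$ is constant and $\nabla L=0$, while the right side of \eqref{eq:goal} equals $-2$. Hence continuity of $\nabla\tpi$, which is the justification offered in \cite{tomczak} for differentiating under the integral, does not suffice on unbounded action spaces. The theorems have to be read with that interchange as a standing assumption, as we have done.

\section{Conclusions}
Both compatibility theorems of \cite{tomczak} follow from two identities: the surrogate equals $J(\pi)+\langle(\tpi-\pi)Q\rangle$, and the regression weight times the features equals $\nabla\tpi$. The resulting proof never differentiates an integral of the baseline or of the critic. Its only analytic step is one interchange of derivative and integral, which is valid exactly when the conclusion is.

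\begin{thebibliography}{9}

\bibitem{tomczak}
M.~B. Tomczak, S.~Valcarcel Macua, E.~Munoz de Cote, and P.~Vrancx.
Compatible features for Monotonic Policy Improvement.
arXiv:1910.03880, 2019.

\bibitem{sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
In \emph{Advances in Neural Information Processing Systems 12}, pages 1057--1063, 2000.

\bibitem{konda}
V.~R. Konda and J.~N. Tsitsiklis.
On actor-critic algorithms.
\emph{SIAM Journal on Control and Optimization}, 42(4):1143--1166, 2003.

\bibitem{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{trpo}
J.~Schulman, S.~Levine, P.~Moritz, M.~I. Jordan, and P.~Abbeel.
Trust region policy optimization.
In \emph{International Conference on Machine Learning}, 2015. arXiv:1502.05477.

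\bibitem{ppo}
J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov.
Proximal policy optimization algorithms.
arXiv:1707.06347, 2017.

\bibitem{tamar}
A.~Tamar and S.~Mannor.
Variance adjusted actor critic algorithms.
arXiv:1310.3697, 2013.

\bibitem{han}
S.~Han and Z.~Hu.
Baselines and score centering in policy gradient estimation.
arXiv:2610.22263, 2026.

\end{thebibliography}

\end{document}
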